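# Four Rates for Playing a Minimax Action from Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy payoff queries one player of a zero-sum matrix game needs to output a strategy whose *expectation* is $\varepsilon$-optimal. Equivalently, the player must draw one action whose law is $\varepsilon$-minimax. Jiang and Zhang (2026) introduced this bias criterion and gave an instance-dependent bound of $\widetilde O(1/\varepsilon)$. We determine the exact order in $\varepsilon$ for algorithms that are correct on all games. Only four rates of expected sample complexity occur: $\log(1/\varepsilon)$, $\varepsilon^{-1/2}$, $\varepsilon^{-1}$ and $\varepsilon^{-2}$. When the player's optimal strategy is unique, the rate is better than $1/\varepsilon$ if and only if the extreme optimal strategies of the *opponent* have pairwise disjoint supports. One algorithm attains all four rates, with no extra logarithms and no prior knowledge of the game. The lower bounds rest on a rigidity phenomenon: the derivative of a cheap algorithm defines a Markov chain whose stationary distributions are exactly the opponent's optimal strategies.

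## 1. Introduction

A two-player zero-sum game $\min_x\max_y x^\top Ay$ with a known payoff matrix is a linear program (LP). When $A$ is available only through noisy queries to its entries, it becomes a statistical problem. The usual goal is a mixed strategy that is nearly optimal with high probability. Sometimes only the average of the output over the data matters.

**Application 1: Simulating privately and playing once.** A defender runs a simulator and then commits to an action. The attacker knows the game and the defender's algorithm, but does not see the simulations. The attacker can exploit only the marginal law of the action.

**Application 2: Pooling independent learners.** Many agents run the same algorithm on separate data. Their average strategy converges to the expected output, so the bias is the error that pooling cannot remove.

Maiti et al. (2023) show that a high-probability guarantee costs order $\varepsilon^{-2}$ samples even on a fixed $2\times2$ game with a mixed Nash equilibrium (NE). Jiang and Zhang (2026) ask instead for bias $\varepsilon$. By identifying an optimal LP basis and repeatedly resolving its linear system, they obtain $\widetilde O(1/\varepsilon)$ samples for the row player, allowing non-unique equilibria. Their guarantee needs an initial sample size that is large relative to an instance-dependent gap $\delta$.

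Without such advice, a degenerate game can never be fully distinguished from its neighbors. It is natural to expect that ties among the player's own optimal strategies are costly. It is less clear whether ties on the opponent's side matter, since the opponent's strategy is never requested. This leads to our question.

> *If only one player's strategy must have bias $\varepsilon$, how does the shape of the other player's optimal set affect the sample complexity?*

### 1.1 Main Results and Contributions

Call a game *split* if the row player has a unique optimal strategy and the vertices of the column player's optimal polytope have pairwise disjoint supports. Call it *regular* if it has a unique NE, or if some row is the only minimizer of every column in which that row attains its maximum. Regular games are split. We prove the following classification, with constants depending on the game.

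| Type | Condition | Expected samples | Samples with probability $1-\varepsilon$ |
|---|---|---|---|
| I | regular | $\Theta(\log(1/\varepsilon))$ | $O(\log^2(1/\varepsilon))$ |
| II | split, not regular | $\Theta(\varepsilon^{-1/2})$ | $\widetilde\Theta(\varepsilon^{-1})$ |
| III | unique row optimum, not split | $\Theta(\varepsilon^{-1})$ | $\widetilde\Theta(\varepsilon^{-2})$ |
| IV | several row optima | $\Theta(\varepsilon^{-2})$ | $\widetilde\Theta(\varepsilon^{-2})$ |

A single algorithm attains all the upper bounds (Theorem 2). The lower bounds hold at every game with entries in $(-1,1)$ under binary noise. They apply even to an algorithm designed for that game, provided it is correct on all games (Theorems 3 and 4).

The first three types already appear in the family
$$A_c=\begin{pmatrix}0&0\\ c&1/2\end{pmatrix},\qquad c=\tfrac12,\ 0,\ -\tfrac12,$$
in that order. In all three games a strategy $x$ has sub-optimality gap $x_2/2$. In the first two, the column player's gap functions coincide as well. The rate therefore cannot be read off the sets of approximately optimal strategies.

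To see where the middle rates come from, add a small $t>0$ to the upper-left entry. For $c\le0$, mass of order $t$ should move to the second row. Detecting the change takes $t^{-2}$ samples, but only a fraction $t$ of the runs must detect it, for an expected cost of $1/t$. Ignoring the change loses order $t$ when $c<0$ and order $t^2$ when $c=0$. The smallest relevant $t$ is thus $\varepsilon$ or $\sqrt\varepsilon$.

The phenomenon is not confined to pure optima. Duplicating one column moves matching pennies from type I to type III. The game with the four columns $\pm\frac12(1,-1,0)^\top$ and $\pm\frac12(0,1,-1)^\top$ has a fully mixed optimum and is of type II.

When the row optimum is unique, gap $\varepsilon$ implies distance $O(\varepsilon)$ from it. Our expected sample bounds therefore improve on the rate $\varepsilon^{-1}\log(1/\varepsilon)$ of Jiang and Zhang on types I–III, exponentially so on type I, without advice. Their bound is stated with probability $1-O(\varepsilon)$. The last column shows that a guarantee of that form is possible without advice *exactly* on split games.

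### 1.2 Other Related Works

High-probability identification of equilibria is studied by Zhou et al. (2017) and Maiti et al. (2023). Ito et al. (2025) obtain logarithmic regret in self-play when the NE is unique and pure. Zhang (2026) obtains polylogarithmic regret relative to the value in every matrix game when the opponent's actions are observed. In that model the learner corrects its errors by reacting to the opponent. Klatt et al. (2022) describe how degeneracy affects the limit laws of empirical LP solutions.

Drawing from a distribution determined by unknown means is the Bernoulli factory problem (Keane and O'Brien 1994, Nacu and Peres 2005). Multivariate versions appear in Dughmi et al. (2017), Niazadeh et al. (2021) and Paes Leme and Schneider (2022). Here the target is set-valued and has no continuous selection.

We borrow several devices. Drawing an outcome from increasing lower bounds on its probabilities is standard for factories (Nacu and Peres 2005, Łatuszyński et al. 2011). Visiting expensive accuracy levels rarely is the principle of randomized multilevel Monte Carlo (Rhee and Glynn 2015), applied to optimization by Blanchet et al. (2019) and Asi et al. (2021). Randomized Neumann series go back to Forsythe and Leibler (1950). Our information inequality is in the tradition of Wolfowitz (1947), and the link between bias and non-differentiability is known from Hirano and Porter (2012). To our knowledge, the classification, the disjoint-support criterion and the $\varepsilon^{-1/2}$ rate are new.

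## 2. Preliminary

Let $m_1\ge2$, $m=m_1m_2$ and $\mathcal G=[-1,1]^{m_1\times m_2}$, and let $\Delta$ be the simplex in $\mathbb R^{m_1}$. For $A\in\mathcal G$ with columns $a_j$, define
$$f_A(x)=\max_j a_j^\top x,\qquad V(A)=\min_{x\in\Delta}f_A(x),\qquad \operatorname{gap}_A(x)=f_A(x)-V(A).$$
The optimal sets of the row and column players are $\mathcal X^*$ and $\mathcal Y^*$.

A query to $(i,j)$ returns a fresh $\pm1$ variable with mean $A_{ij}$. Any observation in $[-1,1]$ can be randomly rounded to this form, so our upper bounds hold for all such noise.

**Definition 1.** An *$\varepsilon$-sampler* is an adaptive randomized algorithm that, on every $A\in\mathcal G$, stops after an almost surely finite number $\tau$ of queries and returns $\bar x\in\Delta$ with $\operatorname{gap}_A(\mathbb E_A\bar x)\le\varepsilon$.

An action drawn from $\bar x$ has law $\mathbb E_A\bar x$, which explains the name.

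**Other notations.** We write $e$ for an all-one vector, $h_i$ for a unit vector, and $\|A\|=\max_{ij}|A_{ij}|$. The function $f_A(x)$ is convex and 1-Lipschitz in $x$ for $\|\cdot\|_1$. Both $f_A(x)$ and $V(A)$ are 1-Lipschitz in $A$. Vector inequalities are coordinatewise.

Let $\operatorname{Est}(r,p)$ be the empirical matrix from $\lceil2r^{-2}\log(2m/p)\rceil$ fresh queries per entry. By Hoeffding's inequality, it is within $r$ of $A$ with probability at least $1-p$. Ties in our algorithms are broken by fixed rules.

### 2.1 Structure of Games with a Unique Row Optimum

For nonempty $I\subseteq[m_1]$ and $S\subseteq[m_2]$, let
$$\mathcal T_I=\{d:e^\top d=0,\ d_i\ge0\ \forall i\notin I\},\qquad \mathcal U_I=\mathcal T_I\cap(-\mathcal T_I),$$
$$\lambda_A(I,S)=\min_{d\in\mathcal T_I,\ \|d\|_1=1}\ \max_{j\in S}a_j^\top d.$$
When $\mathcal X^*=\{x^*\}$, we put $I=\operatorname{supp}x^*$, $J=\{j:a_j^\top x^*=V(A)\}$ and $\lambda=\lambda_A(I,J)$. For a split game, $y^1,\dots,y^K$ are the vertices of $\mathcal Y^*$ and $J_1,\dots,J_K$ are their supports.

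**Lemma 1.** *Every regular game is split. If $\mathcal X^*=\{x^*\}$, then the following hold.*

1. *$\lambda>0$, and $\operatorname{gap}_A(x)\ge\lambda\|x-x^*\|_1$ for all $x\in\Delta$.*
2. *Every $y\in\mathcal Y^*$ is supported in $J$ and satisfies $d^\top Ay=0$ for all $d\in\mathcal U_I$.*
3. *If $A$ is split, the sets $J_l$ partition $J$, and $|J|=|I|+K-1$.*
4. *If $A$ is split, it is regular if and only if $\lambda_A(I,J_l)>0$ for all $l$.*

The proof is in Appendix A.

## 3. Sampling from Nested Polytopes

Our first algorithm shrinks a polytope of candidate strategies. If every candidate gives row $i$ a certain probability, that probability can be paid out at once. Only the unassigned probability proceeds to the next, more expensive, stage.

**Algorithm 1 (Nested sampling).** *Input:* $\varepsilon\in(0,1)$.

Set $\bar k=\lceil\log_2(8/\varepsilon)\rceil$, $\mathcal P_0=\Delta$, $\underline x^0=0$ and $w_0=1$. For $k=1,\dots,\bar k$:

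1. Let $\widehat A_k=\operatorname{Est}(2^{-k},4^{k-\bar k-1})$ and
$$\mathcal P_k=\Big\{x\in\mathcal P_{k-1}:f_{\widehat A_k}(x)\le\min_{\mathcal P_{k-1}}f_{\widehat A_k}+2\cdot2^{-k}\Big\}.$$
2. If $k<\bar k$, set $\underline x^k_i=\min_{x\in\mathcal P_k}x_i$ for each $i$. If $k=\bar k$, let $\underline x^k$ be a point of $\mathcal P_k$. Set $w_k=1-e^\top\underline x^k$.
3. Return $h_i$ with probability $(\underline x^k_i-\underline x^{k-1}_i)/w_{k-1}$, for $i\in[m_1]$. With the remaining probability, continue.

**Theorem 1.** *Algorithm 1 is an $\varepsilon$-sampler and always uses $O(m\log(2m)/\varepsilon^2)$ queries. If $\mathcal X^*$ is a singleton, then*
$$\mathbb E_A\tau=O\!\left(\frac{m\log(2m)\,|I|}{\lambda\,\varepsilon}\right).$$

The proof is in Appendix B. In outline, stage $k$ costs about $4^k$ and is reached with probability $O(2^{-k})$. Late stages can afford large failure probabilities because the polytope is already small. This removes the usual factor $\log(1/\varepsilon)$.

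## 4. Sampling near a Split Game

To do better, we use a smooth formula for a nearly optimal strategy. The usual basis equations equate the payoffs of all basic columns. We instead give each block of columns its own value.

### 4.1 Block Equations and Charts

A *pattern* $\pi=(I;J_1,\dots,J_K)$ consists of a nonempty set of rows and disjoint nonempty sets of columns whose union $J$ has size $|I|+K-1$. For a game $B$ with columns $b_j$, consider the square system in $z=(x_I,\mu_1,\dots,\mu_K)$ given by
$$e^\top x=1,\qquad b_j^\top x-\mu_l=0\quad(j\in J_l,\ l\in[K]),\tag{1}$$
where $x$ vanishes outside $I$. Write it as $M(B)z=h_1$. The matrix $M(B)$ is affine in $B$, and its first row is constant.

When $M(B)$ is invertible, denote the solution by $z(B)=(G(B),\mu(B))$, extending $G(B)$ by zeros. Define
$$\mu_{\max}(B)=\max_l\mu_l(B),\qquad \varphi_\pi(B)=\mu_{\max}(B)-\min_lV(B_{:,J_l}).$$

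**Definition 2.** Let $\gamma\in(0,1)$, $C\in\mathcal G$, $r=\gamma^3/32$ and $Q=\{B\in\mathcal G:\|B-C\|\le2r\}$. The triple $(\pi,\gamma,C)$ is a *chart* if, for every $B\in Q$:

- $M(B)$ is invertible and $\|M(B)^{-1}\|_{\ell_\infty\to\ell_1}\le1/\gamma$;
- $G_i(B)\ge\gamma$ for $i\in I$, and $\lambda_B(I,J)\ge\gamma$;
- $b_j^\top G(B)<\mu_{\max}(B)$ for $j\notin J$.

The chart is *regular* if also $\lambda_B(I,J_l)>0$ for all $l$ and $B\in Q$. On a chart we write $\psi=\varphi_\pi/\gamma^2$, and $\Pi$ denotes entrywise clipping to the box $Q$.

**Lemma 2.** *Let $A$ be split, with pattern $\pi$ as in Section 2.1. Then $\varphi_\pi(A)=0$. For all sufficiently small $\gamma$ and all $C\in\mathcal G$ with $\|C-A\|\le\gamma^3/32$, the triple $(\pi,\gamma,C)$ is a chart, and it is regular if $A$ is.*

**Lemma 3.** *On a chart, $G$ is $(1/\gamma)$-Lipschitz into $\ell_1$, and $\psi$ is nonnegative and $(2/\gamma^3)$-Lipschitz. For every $B\in Q$:*

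1. *every optimal row strategy $x'$ of $B$ satisfies $x'\ge(1-\psi(B))G(B)$;*
2. *$\operatorname{gap}_B(G(B))\le\psi(B)^2$, and this gap is zero if the chart is regular;*
3. *if $\psi(B)=0$, then $B$ is split.*

Thus correcting $G$ requires moving mass at most $\psi$, while leaving it uncorrected costs at most $\psi^2$.

### 4.2 Estimating the Block Solution

**Algorithm 2 (Block sampling).** *Input:* a chart and $\eta\in(0,1/2)$.

1. Draw $T\ge1$ with $\Pr[T=t]=2^{-t}$.
2. For $s=1,\dots,T$, let $B_s=\Pi\operatorname{Est}(r,\gamma\eta/2)$ and $\Gamma_s=\mathrm{Id}-M(C)^{-1}M(B_s)$.
3. Return the $x$-part of $z(C)+2^T\Gamma_1\cdots\Gamma_Tz(C)$.

**Lemma 4.** *The output $\bar x$ of Algorithm 2 always lies in $\Delta$. If $\|A-C\|\le r$, then $\|\mathbb E_A\bar x-G(A)\|_1\le\eta$.*

The algorithm uses two batches in expectation, each of $O(mr^{-2}\log(2m/(\gamma\eta)))$ queries. On a regular chart nothing more is needed.

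### 4.3 Auditing and Repairing

Suppose now that $\psi$ vanishes somewhere in $Q$. We design an audit that raises an alarm with probability at least $\psi(A)$ whenever $\psi(A)>\sqrt\eta$, and very rarely when $\psi(A)=0$. A run that raises an alarm learns the game accurately and compensates for the runs that did not.

**Audit.** Draw $k\ge1$ with probability $2^{-k}$. If $4^k>1/\eta$, finish without an alarm. Otherwise, start a counter at 1 and repeat the following step at most $R=\lceil32\log(1/\eta)\rceil$ times: add 1 if
$$\psi\big(\Pi\operatorname{Est}(2^{-k}r,1/4)\big)>2^{-k-3},$$
and subtract 1 otherwise. If the counter reaches 0, finish without an alarm. If it never does, raise an alarm.

**Algorithm 3 (Audit and repair).** *Input:* a chart on which $\psi$ has a zero, and $\eta\in(0,1/2)$.

1. Run one audit. If there is no alarm, return the output of Algorithm 2.
2. Otherwise, let $\tilde q$ be the frequency of alarms in $\lceil\eta^{-2}\rceil$ fresh audits, and let $\widetilde A=\Pi\operatorname{Est}(\gamma\eta,\gamma\eta)$.
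3. Return a minimizer over $w\in\Delta$ of $f_{\widetilde A}\big((1-\tilde q)G(\widetilde A)+\tilde qw\big)$.

**Lemma 5.** *If $\|A-C\|\le r$, Algorithm 3 satisfies $\operatorname{gap}_A(\mathbb E_A\bar x)\le12\eta$. If also $\psi(A)=0$, then $\mathbb E_A\tau=O(\eta^{-1/2})$, and $\tau=O(\eta^{-1}\log(1/\eta))$ with probability at least $1-2\eta$. The constants depend only on $m$ and a lower bound on $\gamma$.*

Lemmas 2–5 are proved in Appendix C.

## 5. Combining the Samplers

The gap is convex. We may therefore choose among correct procedures by a pilot experiment, provided the chosen procedure uses fresh data. Correctness does not require the pilot to determine the type of the game.

**Algorithm 4 (Adaptive sampler).** *Input:* $\varepsilon\in(0,1)$.

Set $\eta=\varepsilon/13$, $S=\lceil\log_2\log(1/\eta)\rceil$, $\gamma_s=2^{-s}$ and $r_s=\gamma_s^3/32$.

1. For $s=1,\dots,S$, compute $C_s=\operatorname{Est}(r_s,2^{-s}\eta^4)$. As soon as some $(\pi,\gamma_s,C_s)$ is a regular chart, return the output of Algorithm 2 on it.
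2. Look for the smallest $s\le S$ such that some $(\pi,\gamma_s,C_S)$ is a chart and $\varphi_\pi$ has a zero in $\mathcal G$ within distance $r_S$ of $C_S$. If there is one, return the output of Algorithm 3 on that chart.
3. Otherwise, return the output of Algorithm 1 with accuracy $\eta$.

**Theorem 2.** *Algorithm 4 is an $\varepsilon$-sampler. For each fixed $A\in\mathcal G$, as $\varepsilon\to0$,*
$$\mathbb E_A\tau=O(\log(1/\varepsilon)),\quad O(\varepsilon^{-1/2}),\quad O(\varepsilon^{-1}),\quad O(\varepsilon^{-2})$$
*for types I, II, III and IV respectively. With probability at least $1-\varepsilon$, the number of queries is $O(\log^2(1/\varepsilon))$ for type I, $O(\varepsilon^{-1}\log(1/\varepsilon))$ for type II, and $O(\varepsilon^{-2})$ otherwise.*

The proof is in Appendix D.

## 6. Lower Bounds

In this section $A$ is fixed and $\beta=1-\|A\|>0$. For an $\varepsilon$-sampler, write $F(B)=\mathbb E_B\bar x$. The first lemma says that a sampler that is cheap at $A$ has an almost affine mean near $A$. It assumes nothing about the cost at other games.

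**Lemma 6.** *If $\mathbb E_A\tau\le N<\infty$, there is a linear map $L$ such that, for all $\|H\|\le\beta/2$,*
$$\|L(H)\|_1\le\frac{\sqrt N\|H\|}{\beta},\qquad \|F(A+H)-F(A)-L(H)\|_1\le\frac{2N\|H\|^2}{\beta^2}.$$

The second lemma is deterministic. It shows that near-optimal strategies can be chosen this smoothly only at special games.

**Lemma 7.** *Let $F_n:\mathcal G\to\Delta$ satisfy $\operatorname{gap}_B(F_n(B))\le\varepsilon_n$ for all $B$. Let $t_n>0$ tend to zero, with $\varepsilon_n=o(t_n)$.*

1. *If $F_n(A+t_nH)-F_n(A)\to0$ for every $H$, then $\mathcal X^*$ is a singleton.*
2. *Suppose $\mathcal X^*$ is a singleton and there are linear maps $L_n$ with*
$$F_n(A+t_nH)=F_n(A)+t_nL_n(H)+o(t_n)\quad\text{for every }H.\tag{2}$$
*Then $A$ is split.*
3. *If, in addition to the assumptions of part 2, $\varepsilon_n=o(t_n^2)$, then $A$ is regular.*

For part 2, we add a small bonus to each column and record the first-order change in the payoffs of the binding columns. This linear map turns out to be a stochastic matrix whose set of stationary distributions is $\mathcal Y^*$. Its recurrent classes are the blocks $J_l$.

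**Theorem 3.** *As $\varepsilon\to0$, every family of $\varepsilon$-samplers satisfies*
$$\mathbb E_A\tau=\Omega(\log(1/\varepsilon)),\quad \Omega(\varepsilon^{-1/2}),\quad \Omega(\varepsilon^{-1}),\quad \Omega(\varepsilon^{-2})$$
*for types I, II, III and IV respectively.*

**Theorem 4.** *Suppose a family of $\varepsilon$-samplers satisfies $\Pr_A[\tau>N_\varepsilon]=O(\varepsilon)$. Then $N_\varepsilon=\Omega(\varepsilon^{-1}\log^{-9}(1/\varepsilon))$ for type II, and $N_\varepsilon=\Omega(\varepsilon^{-2}\log^{-9}(1/\varepsilon))$ for types III and IV.*

The proofs are in Appendix E. For types II–IV, they also cover outputs that are merely bounded by a constant and whose mean is within $O(\varepsilon)$ of an $\varepsilon$-optimal strategy. The output format of Jiang and Zhang (2026) is of this kind.

These bounds do not contradict a guarantee that takes a lower bound on $\delta$ as input. They do show that this input cannot, on all games, be replaced by an estimate at no extra cost, as Section 6 of that paper proposes. The obstacle is that $\delta$, a smallest *nonzero* value gap, is discontinuous at ties.

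### 6.1 Results for the Dual Player

If $m_2\ge2$, applying the theorems to $-A^\top$ classifies the column player. Suppose both strategies are requested. If the NE is unique, both players are of type I. Otherwise at least one is of type IV. The expected complexity is then $\Theta(\log(1/\varepsilon))$ or $\Theta(\varepsilon^{-2})$, so the two intermediate rates belong specifically to the one-player problem.

## 7. Conclusion

The expected cost of drawing an $\varepsilon$-minimax action has one of four orders, and $1/\varepsilon$ is the true order for exactly one type of game. The two intermediate rates are caused by degeneracy on the opponent's side. We have not optimized the game-dependent constants or the logarithms in Theorem 4. The pilot searches over patterns, so we do not claim polynomial running time for Algorithm 4. It would be interesting to know which rates arise in Markov games, where payoffs are no longer bilinear in the strategies.

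## Appendix A. Missing Proofs in Section 2

Throughout the appendices, $V$ without an argument means $V(A)$.

### Proof of Lemma 1

*Part 1.* For nonzero $d\in\mathcal T_I$ and small $t>0$, the point $x^*+td$ is feasible and has gap $t\max_{j\in J}a_j^\top d$. This is positive by uniqueness, so $\lambda>0$ by compactness. For any $x\in\Delta$, we have $x-x^*\in\mathcal T_I$ and $\operatorname{gap}_A(x)\ge\max_{j\in J}a_j^\top(x-x^*)$.

*Part 2.* Complementary slackness gives $\operatorname{supp}y\subseteq J$ and $(Ay)_i=V$ for $i\in I$.

*Part 3.* This is the dimension count of Bohnenblust et al. (1950), which we recall. Let
$$W=\{z\in\mathbb R^J:d^\top A_{:,J}z=0\ \ \forall d\in\mathcal U_I\}.$$
By part 1, $d\mapsto A_{:,J}^\top d$ is injective on $\mathcal U_I$. Hence $\dim W=|J|-|I|+1$.

By strict complementarity (Goldman and Tucker 1956), some optimal pair gives positive probability to every pure best response of each player. Since $x^*$ is unique, this yields $y\in\mathcal Y^*$ with support $J$ and $(Ay)_i>V$ for $i\notin I$.

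For $z\in W$, the vector $A_{:,J}z$ is constant on $I$, with value $x^{*\top}A_{:,J}z=Ve^\top z$. Therefore $(y+tz)/(1+te^\top z)$ is optimal for small $t$. Together with part 2, this gives $W=\operatorname{span}\mathcal Y^*$. Vertices with disjoint supports are linearly independent, so $K=\dim W$. Their supports cover $\operatorname{supp}y=J$.

*Part 4 and the first assertion.* A game with a unique NE is split with $J_1=J$, and $\lambda_A(I,J_1)>0$ by part 1.

Suppose instead that row $i$ is the only minimizer of each column where it attains its maximum. Then $h_i$ is the unique row optimum, those columns form $J$, and $\mathcal Y^*$ is the whole simplex on $J$. The cone $\mathcal T_I$ is generated by the vectors $h_{i'}-h_i$ with $i'\ne i$, and $a_j^\top(h_{i'}-h_i)>0$ for $j\in J$. So $A$ is split and $\lambda_A(I,\{j\})>0$ for each $j\in J$.

Conversely, let $A$ be split with all $\lambda_A(I,J_l)>0$. The map $d\mapsto A_{:,J_l}^\top d$ is injective on $\mathcal U_I$, and its image is orthogonal to $y^l$. Thus $|J_l|\ge|I|$. Summing gives $|I|+K-1\ge K|I|$, so $K=1$ or $|I|=1$. In the first case the NE is unique. In the second, the blocks are singletons, and $\lambda_A(I,\{j\})>0$ says that the row in $I$ is the only minimizer of column $j$. ∎

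## Appendix B. Missing Proofs in Section 3

### Proof of Theorem 1

For the analysis, draw all batches in advance. The polytopes are nonempty and nested, so the vectors $\underline x^k$ increase. Given the batches, stage $k$ is reached with probability $w_{k-1}$, and the mean output is $\underline x^{\bar k}\in\mathcal P_{\bar k}$.

Let $D_k=\max_{\mathcal P_k}\operatorname{gap}_A$, so $D_0\le2$. Call batch $s$ accurate if $\|\widehat A_s-A\|\le2^{-s}$. If the first $s$ batches are accurate, induction gives $\mathcal X^*\subseteq\mathcal P_s$. Comparing with an optimal strategy then gives $D_s\le4\cdot2^{-s}$.

If the first inaccurate batch is $s\le k$, nestedness gives $D_k\le D_{s-1}\le8\cdot2^{-s}$. Hence, for $0\le k\le\bar k$,
$$\mathbb ED_k\le4\cdot2^{-k}+\sum_{s=1}^k8\cdot2^{-s}\,4^{s-\bar k-1}\le8\cdot2^{-k}.$$
By convexity, $\operatorname{gap}_A(\mathbb E\bar x)\le\mathbb ED_{\bar k}\le\varepsilon$.

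Stage $k$ uses $n_k=O\big(m4^k(\bar k-k+\log(2m))\big)$ queries. These sum to $O(m\log(2m)4^{\bar k})$. If $x^*$ is unique, Lemma 1 gives
$$w_k\le\sum_{i\in I}(x_i^*-\underline x_i^k)\le|I|D_k/\lambda.$$
Therefore $\mathbb E\tau=\sum_kn_k\mathbb Ew_{k-1}=O\big(m\log(2m)|I|2^{\bar k}/\lambda\big)$. ∎

## Appendix C. Missing Proofs in Section 4

### C.1 Proof of Lemma 2

Lemma 1 shows that $\pi$ is a pattern. Suppose $(d,\nu)\in\ker M(A)$. Then $d\in\mathcal U_I$ and $a_j^\top d=\nu_l$ for $j\in J_l$. Averaging with $y^l$ gives $\nu_l=0$, and $\lambda>0$ then forces $d=0$.

Thus $M(A)$ is invertible, $G(A)=x^*$, and $\mu_l(A)=V$ for all $l$. Since $y^l$ is optimal, $V(A_{:,J_l})=V$, so $\varphi_\pi(A)=0$. The remaining assertions follow from Lemma 1 and continuity, because $Q$ lies within distance $3\gamma^3/32$ of $A$. ∎

### C.2 Proof of Lemma 3

For $z=(x,\mu)$, the form of (1) gives
$$\|(M(B)-M(B'))z\|_\infty\le\|B-B'\|\,\|x\|_1.\tag{3}$$
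On $Q$ we have $G(B')\in\Delta$ and $z(B)-z(B')=M(B)^{-1}(M(B')-M(B))z(B')$. Hence $\|z(B)-z(B')\|_1\le\|B-B'\|/\gamma$. Game values are 1-Lipschitz, so both Lipschitz claims follow.

Fix $B\in Q$ and omit it from the notation. We have $f_B(G)=\mu_{\max}$ and $V(B_{:,J_l})\le\mu_l$. Thus $\varphi_\pi\ge\mu_{\max}-\min_l\mu_l\ge0$.

*Part 1.* Since $x'-G\in\mathcal T_I$,
$$\mu_{\max}\ge f_B(x')\ge\min_l\mu_l+\gamma\|x'-G\|_1.$$
So $\|x'-G\|_1\le\varphi_\pi/\gamma=\gamma\psi$. The claim follows because $G_i\ge\gamma$ on $I$ and $G_i=0$ elsewhere.

*Part 2.* By part 1, $x'=(1-\psi)G+\psi w$ for some $w\in\Delta$. Choose $l$ with $\mu_l=\mu_{\max}$. Let $y$ be an optimal column strategy of $B_{:,J_l}$, extended by zeros. Then $G^\top By=\mu_{\max}$ and $w^\top By\ge\mu_{\max}-\varphi_\pi$. It follows that
$$V(B)\ge x'^\top By\ge\mu_{\max}-\psi\varphi_\pi\ge f_B(G)-\psi^2.$$
On a regular chart, every $x\in\Delta$ satisfies $f_B(x)\ge\mu_{\max}+\max_{j\in J_l}b_j^\top(x-G)\ge\mu_{\max}$.

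*Part 3.* If $\psi=0$, then $G$ is the unique row optimum and $\mu_l=V(B_{:,J_l})=V(B)$ for all $l$. The support of $G$ is $I$, and its binding columns are exactly $J$. Each $J_l$ contains the support of an optimal column strategy of $B$.

These $K$ strategies form a basis of the $K$-dimensional space $W$ defined for $B$ as in Appendix A. Their supports are disjoint, so every optimal column strategy is a convex combination of them. Hence $B$ is split. ∎

### C.3 Proof of Lemma 4

By (3), $\|\Gamma_s(x,\mu)\|_1\le\theta\|x\|_1$ with $\theta=2r/\gamma=\gamma^2/16$. The correction to $z(C)$ therefore has $\ell_1$-norm at most $(2\theta)^T\le\gamma$. The first row of $M(C)\Gamma_1=M(C)-M(B_1)$ is zero, so the $x$-part of the correction sums to zero. Since $G_i(C)\ge\gamma$ on $I$, the output lies in $\Delta$.

Let $\bar B=\mathbb EB_1\in Q$ and $\bar\Gamma=\mathrm{Id}-M(C)^{-1}M(\bar B)$. By independence, the vector in step 3 has mean
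$$\sum_{t\ge0}\bar\Gamma^tz(C)=M(\bar B)^{-1}M(C)z(C)=z(\bar B).$$
If $\|A-C\|\le r$, clipping occurs with probability at most $\gamma\eta/2$ and changes each entry by at most 2. So $\|\bar B-A\|\le\gamma\eta$, and Lemma 3 gives $\|G(\bar B)-G(A)\|_1\le\eta$. ∎

### C.4 Proof of Lemma 5

**Step 1: The alarm probability.** The box $Q$ has diameter at most $4r$ and contains a zero of $\psi$. Hence $\psi\le1/4$ on $Q$. Clipping does not increase the distance to $A\in Q$. At level $k$, each estimate of $\psi(A)$ therefore has error at most $2^{-k-4}$ with probability at least $3/4$. Let $q$ be the probability that one audit raises an alarm.

Suppose $\psi(A)>\sqrt\eta$, and choose $k\ge1$ with $2^{-k-2}<\psi(A)\le2^{-k-1}$. Then $4^k\le1/\eta$. At this level the counter moves up with probability at least $3/4$, so it hits zero with probability at most $1/3$. Thus
$$q\ge\tfrac23\,2^{-k}\ge\psi(A).\tag{4}$$

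Suppose instead that $\psi(A)=0$. At every level the counter has drift at most $-1/2$. Its expected number of steps is at most 2, and Hoeffding's inequality gives $q\le e^{-R/8}\le\eta^4$.

**Step 2: Correctness.** Define $\Phi(w)=f_A((1-q)G(A)+qw)$. We claim that $\min_\Delta\Phi\le V+\eta$. If $\psi(A)\le\sqrt\eta$, take $w=G(A)$ and use Lemma 3(2). Otherwise, (4) and Lemma 3(1) show that an optimal strategy dominates $(1-q)G(A)$. It then equals $(1-q)G(A)+qw$ for some $w\in\Delta$.

The objective in step 3 of the algorithm differs from $\Phi$, uniformly on $\Delta$, by at most
$$\zeta=(2/\gamma)\|\widetilde A-A\|+2|\tilde q-q|.$$
We have $\mathbb E\|\widetilde A-A\|\le2\gamma\eta$ and $\mathbb E|\tilde q-q|\le\eta/2$, so $\mathbb E\zeta\le5\eta$. By convexity, the minimizer $\tilde w$ satisfies
$$\Phi(\mathbb E\tilde w)\le\min_\Delta\Phi+2\mathbb E\zeta\le V+11\eta.$$
Both branches use data independent of the first audit. By Lemma 4, $\mathbb E\bar x$ is within $\eta$ of $(1-q)G(A)+q\mathbb E\tilde w$ in $\ell_1$. Its gap is therefore at most $12\eta$.

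**Step 3: Cost.** On any game, one audit uses at most
$$O\big(m\log(2m)\,r^{-2}\eta^{-1}\log(1/\eta)\big)\tag{5}$$
queries. The repair thus uses $O(\eta^{-3}\log(1/\eta))$ queries, with a constant polynomial in $m$ and $1/\gamma$.

Let $\psi(A)=0$. The first audit has expected cost $O\big(\sum_{4^k\le1/\eta}2^{-k}4^k\big)=O(\eta^{-1/2})$. The repair contributes $O(1)$ because $q\le\eta^4$. Algorithm 2 contributes $O(\log(1/\eta))$.

With probability at least $1-\eta^4-\eta$, there is no alarm and $T\le\lceil\log_2(1/\eta)\rceil$. Together with (5), this gives the high-probability bound. ∎

## Appendix D. Missing Proofs in Section 5

### Proof of Theorem 2

Let $\mathcal E$ be the event that $\|C_s-A\|\le r_s$ for every pilot estimate computed. Then $\Pr[\mathcal E^c]\le\eta^4$.

*Correctness.* Condition on a pilot outcome in $\mathcal E$. The selected procedure has a mean output with gap at most $12\eta$, by Lemmas 3–5 and Theorem 1. Every strategy has gap at most 2. By convexity, the overall gap is at most $12\eta+2\eta^4\le\varepsilon$. All procedures stop almost surely and return points of $\Delta$, whatever the pilot outcome.

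*Cost outside $\mathcal E$.* We have $1/\gamma_S\le2\log(1/\eta)$. The whole pilot, and each batch of Algorithm 2, therefore cost $O(\log^7(1/\eta))$. By Step 3 of Appendix C.4 and Theorem 1, the expected cost given any pilot outcome is $O(\eta^{-4})$. So $\mathcal E^c$ contributes $O(1)$ to $\mathbb E\tau$.

*Selection on $\mathcal E$.* Any chart accepted in step 2 contains $A$. It also contains a zero of $\varphi_\pi$ within distance $2r_S$ of $A$. By Lemma 3,
$$0\le\varphi_\pi(A)\le4r_S/\gamma_S=\gamma_S^2/8\longrightarrow0.$$
There are finitely many patterns, and the numbers $\varphi_\pi(A)$ do not depend on $\eta$. For small $\eta$, acceptance therefore forces $\varphi_\pi(A)=0$. By Lemma 3(3), it also forces $A$ to be split.

If $A$ is split, fix $s_0$ such that Lemma 2 applies with $\gamma_{s_0}$, and take $\eta$ small enough that $S\ge s_0$.

For type I, step 1 returns by stage $s_0$. The pilot and each of the $T$ batches then cost $O(\log(1/\eta))$. Both bounds follow from $\mathbb ET=2$ and $\Pr[T>\lceil\log_2(1/\eta)\rceil]\le\eta$.

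For the other types, a return in step 1 has polylogarithmic cost, both in expectation and with probability $1-\eta$. Suppose there is no such return. For type II, step 2 succeeds with $s\le s_0$ and $\psi(A)=0$, so Lemma 5 applies with constants depending only on $A$. For types III and IV, step 2 fails and Theorem 1 applies.

The exceptional probabilities sum to at most $\eta^4+2\eta\le\varepsilon$. ∎

## Appendix E. Missing Proofs in Section 6

Let query $s$ be $(i_s,j_s)$, with answer $X_s\in\{-1,1\}$. Put
$$u_s(H)=\frac{H_{i_sj_s}X_s}{1+A_{i_sj_s}X_s}.$$
Under $A$, these are martingale differences. They are linear in $H$ and bounded by $\|H\|/\beta$. The likelihood ratio of $A+H$ to $A$ after $n$ queries is $\Lambda_n(H)=\prod_{s\le n}(1+u_s(H))$.

### E.1 Proof of Lemma 6

Let $Z=\sum_{s\le\tau}u_s(H)$, $U=\sum_{s\le\tau}u_s(H)^2$ and $L(H)=\mathbb E_A[Z\bar x]$. Optional stopping gives $\mathbb E_AZ=0$ and $\mathbb E_AZ^2=\mathbb E_AU\le N\|H\|^2/\beta^2$. The first bound follows from Cauchy–Schwarz.

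Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\Lambda_\tau\ge1+\log\Lambda_\tau\ge1+Z-U.$$
The sampler stops almost surely under $A+H$, so $\mathbb E_A\Lambda_\tau=1$ and $F(A+H)=\mathbb E_A[\Lambda_\tau\bar x]$. The variable $\Lambda_\tau-1-Z$ has mean zero and negative part at most $U$. Hence
$$\|F(A+H)-F(A)-L(H)\|_1\le\mathbb E_A|\Lambda_\tau-1-Z|\le2\mathbb E_AU.\qquad∎$$

### E.2 Proof of Lemma 7

Write $t=t_n$.

**Part 1.** Let $x,x'\in\mathcal X^*$, $u=x'-x$ and $H=ue^\top$. Then $f_{A\pm tH}(w)=f_A(w)\pm tu^\top w$. Comparing with $x$ and $x'$ respectively gives
$$u^\top F_n(A+tH)\le u^\top x+\varepsilon_n/t,\qquad u^\top F_n(A-tH)\ge u^\top x'-\varepsilon_n/t.$$
The two left sides differ by $o(1)$. Hence $\|u\|_2^2\le0$ and $x=x'$.

**Part 2.** Since $\operatorname{gap}_A(F_n(A+tH))\le\varepsilon_n+2t\|H\|$, Lemma 1 gives
$$\|F_n(A+tH)-x^*\|_1\le(\varepsilon_n+2t\|H\|)/\lambda.\tag{6}$$
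Thus $d_n(H)=(F_n(A+tH)-x^*)/t$ is bounded. By (2), and (6) with $H=0$, it equals $L_n(H)+o(1)$. Pass to a subsequence along which $L_n$ converges to a linear map $L$. Each $d_n(H)$ lies in the closed cone $\mathcal T_I$. Applying this to $\pm H$ gives $L(H)\in\mathcal U_I$.

Take $b\in\mathbb R^J$, extended by zeros, and consider $H=eb^\top$. If $y_t$ is an optimal column strategy of $A+tH$, then $V(A+tH)\le V+tb^\top y_t$. Every limit point of $y_t$ lies in $\mathcal Y^*$. On the other hand, for $j\in J$,
$$V(A+tH)+\varepsilon_n\ge f_{A+tH}(F_n(A+tH))\ge V+t\big(b_j+a_j^\top d_n(H)\big).$$
Define $P\in\mathbb R^{J\times J}$ by $(Pb)_j=b_j+a_j^\top L(eb^\top)$. Passing to the limit, we obtain
$$(Pb)_j\le\max_{y\in\mathcal Y^*}b^\top y\qquad\text{for all }b\in\mathbb R^J,\ j\in J.$$
By separation, every row of $P$ belongs to the compact convex set $\mathcal Y^*\subset\mathbb R^J$. In particular, $P$ is a stochastic matrix.

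Every stationary distribution of $P$ is a convex combination of its rows, so it lies in $\mathcal Y^*$. Conversely, for $y\in\mathcal Y^*$, Lemma 1(2) gives
$$y^\top Pb=y^\top b+L(eb^\top)^\top Ay=y^\top b\qquad\text{for all }b.$$
Thus $\mathcal Y^*$ is exactly the set of stationary distributions of $P$. The extreme stationary distributions of a finite Markov chain are supported on its distinct recurrent classes, which are disjoint. So $A$ is split.

**Part 3.** Suppose $A$ is split but not regular. By Lemma 1(4), there are $l$ and $d\in\mathcal T_I$ with $\|d\|_1=1$ and $a_j^\top d\le0$ for all $j\in J_l$. Since $e^\top d=0$ and $e^\top x^*=1$, we can choose $u$ with $u^\top x^*=0$ and $u^\top d=-1$.

Let $b$ be the indicator of $J_l$, and let $H_\pm=eb^\top\pm ue^\top$. Playing $y^l$ shows that
$$f_{A+tH_\pm}(w)\ge V+t\pm tu^\top w\qquad(w\in\Delta).\tag{7}$$
For small $t$, the point $x^*+td$ is feasible. Since $a_j^\top d+b_j\le1$ for every $j$,
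$$f_{A+tH_+}(x^*+td)\le V+t-t^2,\qquad f_{A+tH_-}(x^*)=V+t.$$
Apply (7) to $F_n(A+tH_\pm)$ and compare with these two values. This gives
$$u^\top d_n(H_+)\le-1+\varepsilon_n/t^2,\qquad u^\top d_n(H_-)\ge-\varepsilon_n/t^2.$$
By linearity of the limit $L$, we get $u^\top L(ue^\top)\le-1/2$.

For $H_0=ue^\top$, however, Lemma 1(1) gives
$$f_{A+tH_0}(w)-f_{A+tH_0}(x^*)\ge(\lambda-t\|u\|_\infty)\|w-x^*\|_1.$$
Hence $F_n(A+tH_0)-x^*=O(\varepsilon_n)$ and $L(H_0)=0$, a contradiction. ∎

### E.3 Proof of Theorem 3

*Types II–IV.* If the bound fails, there are $\varepsilon_n\to0$ and $\varepsilon_n$-samplers for which $N_n=\max\{1,\mathbb E_A\tau\}$ is of smaller order than the claimed rate. In each case we choose $t_n\to0$ and apply Lemma 6.

- For type IV, take $t_n=(\varepsilon_n/\sqrt{N_n})^{1/2}$. Then $\varepsilon_n=o(t_n)$ and $N_nt_n^2\to0$. Lemma 7(1) makes $\mathcal X^*$ a singleton.
- For type III, take $t_n=(\varepsilon_n/N_n)^{1/2}$. Then $\varepsilon_n=o(t_n)$ and $N_nt_n\to0$, so (2) holds. Lemma 7(2) makes $A$ split.
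- For type II, take $t_n=(\sqrt{\varepsilon_n}/N_n)^{1/2}$. Then $\varepsilon_n=o(t_n^2)$ and $N_nt_n\to0$. Lemma 7(3) makes $A$ regular.

Each conclusion contradicts the type of $A$.

*Type I.* Choose $i$ with $F_i(A)\ge1/m_1$. Let $B$ have entries $1/2$ in row $i$ and $-1/2$ elsewhere. Then $\operatorname{gap}_B(x)=x_i$, so $F_i(B)\le\varepsilon$.

By Kaufmann et al. (2016, Lemma 1), the expected sum of the relative entropies of the queries is at least the binary relative entropy between the two probabilities of any event determined at stopping. Each query has relative entropy at most $\log4$ from $A$ to $B$. Apply the lemma to the event that an action drawn from $\bar x$ equals $i$. This gives
$$\mathbb E_A\tau\cdot\log4\ge\operatorname{kl}\big(F_i(A),F_i(B)\big)\ge\frac{\log(1/\varepsilon)}{m_1}-\log2.\qquad∎$$

### E.4 Proof of Theorem 4

We may assume that $N=N_\varepsilon$ is a positive integer and that $D=\lceil\log(1/\varepsilon)\rceil\ge9$. Set $\rho=\beta/\sqrt{ND}$. If the sampler stops early, continue with dummy queries until time $N$. For $\|H\|\le1$, define the vector-valued polynomial
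$$g(t)=\mathbb E_A\big[\bar x\,\mathbf 1\{\tau\le N\}\,\Lambda_N(tH)\big].$$
Its derivative $L(H)=g'(0)$ is linear in $H$.

**Step 1: Truncation.** For real $|t|\le\rho$, the inequality $1+u\le e^u$ and Hoeffding's lemma give
$$\mathbb E_A\Lambda_N(tH)^D\le\exp\!\Big(\frac{ND^2t^2}{2\beta^2}\Big)\le e^{D/2}.$$
By Hölder's inequality, $\Pr_{A+tH}[\tau>N]\le e^{1/2}\Pr_A[\tau>N]^{1-1/D}=O(\varepsilon)$. Hence $F(A+tH)=g(t)+O(\varepsilon)$ on $[-\rho,\rho]$.

**Step 2: Degree reduction.** For complex $|t|\le\sqrt D\rho$, we have $\mathbb E_A|\Lambda_N(tH)|^2\le(1+1/N)^N\le e$, so $\|g(t)\|_1\le2$. Let $g_D$ be the Taylor polynomial of $g$ of degree $D$ at zero. On $[-\rho,\rho]$, Cauchy's estimates give
$$\|g-g_D\|_1\le2\sum_{k>D}D^{-k/2}\le3^{-D}\le\varepsilon.$$

**Step 3: Smoothness.** Markov's inequality states that a polynomial $p$ of degree at most $D$ satisfies $\max|p'|\le(D^2/\rho)\max|p|$ on $[-\rho,\rho]$. Applied to each coordinate of $g_D$, it gives
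$$F(A+tH)-F(A)=O(\varepsilon+D^2|t|/\rho).\tag{8}$$
If $x^*$ is unique, the argument for (6) shows that $g_D-x^*=O(\rho+\varepsilon)$ on this interval. Two applications of Markov's inequality then give
$$F(A+tH)-F(A)-tL(H)=O\big(\varepsilon+D^4(\rho+\varepsilon)t^2/\rho^2\big).\tag{9}$$

**Step 4: Conclusion.** Let $\theta=\sqrt\varepsilon$ for type II and $\theta=\varepsilon$ for types III and IV. Suppose that $\rho/(D^4\theta)\to\infty$ along a sequence $\varepsilon\to0$. Set $t=(\theta\rho/D^4)^{1/2}$. Then $t\to0$, $\theta=o(t)$, $\varepsilon=o(\rho)$ and $D^4t/\rho\to0$.

By rescaling, (8) and (9) apply to every fixed $H$. They verify the hypothesis of Lemma 7(1), (2) or (3) for type IV, III or II respectively. Each is a contradiction. Hence $\rho=O(D^4\theta)$, and
$$N=\frac{\beta^2}{\rho^2D}=\Omega(\theta^{-2}D^{-9}).\qquad∎$$

Finally, consider the bounded outputs mentioned after Theorem 4. The estimates in Appendices E.1 and E.4 change only by a constant factor. Replacing each mean by a nearby $\varepsilon$-optimal strategy adds an error $O(\varepsilon)=o(t)$ to the hypotheses of Lemma 7. The lower bounds for types II–IV therefore remain valid.
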